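\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\def\eee{\mathrm{e}}
\def\eps{\varepsilon}
\def\vt{\mathbf{t}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmix}{\tau_{\mathrm{mix}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Near-Linear Convergence of the SPR Markov Chain for Phylogenetic
Reconstruction with Many Mutations per Character}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the heat bath Markov chain on phylogenetic trees which moves by
subtree pruning-and-regrafting (SPR) and weights each tree by its maximum
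likelihood. \v{S}tefankovi\v{c} and Vigoda proved that it is rapidly mixing
when the branches of the generating tree are so short that a typical character
has at most one mutation, and the number of characters is exponential in the
number $n$ of taxa. We prove rapid mixing under conditions governed by the
diameter $\Delta$ of the generating tree. If the branch lengths are of order
$\eps\le c\Delta^{-21}$, then $O(\sqrt{\Delta}\,\eps^{-1}\log n)$ characters
suffice, and the chain mixes in $O(\Delta^2n\log n)$ steps from every initial
tree. For trees of logarithmic diameter this gives mixing time $O(n\log^3n)$
from polylogarithmically many characters, each of which carries
$n/\mathrm{polylog}(n)$ mutations. The result extends to the Bayesian
posterior. We also show that in the original setting of very short branches
the mixing time is $\Theta(n\log n)$.
\end{abstract}

\section{Introduction}

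This paper concerns the number of steps that Markov chain Monte Carlo (MCMC)
methods need in order to reconstruct a phylogeny. Section~\ref{sec:models}
describes the model and the likelihood, and Section~\ref{sec:SPR} defines the
Markov chain. In Section~\ref{sec:results} we review earlier work and state our
results. General background can be found in Semple and Steel~\cite{SS}.

Our trees have $n\ge4$ labeled leaves, the taxa, and all of their other vertices
have degree three. The \emph{diameter} of a tree is the largest number of edges
on a path. Its order is $\log n$ for a balanced tree, and it is always less
than $n$.

\subsection{Evolutionary Models and Likelihood}
\label{sec:models}

Let $\Omega$ be a set of four labels. By a rate matrix we mean the generator $Q$
of a reversible continuous-time Markov chain on $\Omega$, with no zero entries.
We write $\pi$ for its stationary distribution and $P_t=\exp(tQ)$. The matrix is
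\emph{$\kappa$-bounded} if its off-diagonal entries lie in $[\kappa,1/\kappa]$.

A tree $T$, a rate matrix $Q$ and positive branch lengths
$\vt=(t_e)_{e\in E(T)}$ define a random labeling of the vertices. The label of a
root is drawn from $\pi$, and labels then propagate away from the root, using
$P_{t_e}$ independently on each edge $e$. The restriction of this labeling to
the leaves is a \emph{character}, and its law is denoted by $\mu_{T,Q,\vt}$.

The data are $N$ independent characters $D_1,\dots,D_N$ drawn from
$\mu_{T^*,Q^*,\vt^*}$, where $T^*$ is the generating tree. Given a set $\Q$ of
candidate rate matrices, put
\[
\ell_T(Q,\vt)=\sum_{s=1}^N\ln\mu_{T,Q,\vt}(D_s),
\qquad
\LL(T)=\sup_{Q\in\Q}\,\sup_{\vt}\,\ell_T(Q,\vt).
\]
The inner supremum is over all positive branch lengths.

\subsection{The Heat Bath SPR Markov Chain}
\label{sec:SPR}

A \emph{subtree} of $T$ is one of the two sides of an edge, so $T$ has $4n-6$
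subtrees. An SPR move detaches a subtree $S$, suppresses the vertex of degree two
that is left behind, and attaches $S$ to a new vertex on an edge of the remaining
tree. Let $\NN_S(T)$ be the set of trees obtainable in this way, including $T$
itself. It has at most $2n$ elements, and $\NN_S(T')=\NN_S(T)$ for all
$T'\in\NN_S(T)$.

One step of the Heat Bath SPR Markov Chain of~\cite{SV} from a tree $T$ is as
follows.
\begin{enumerate}
\item Pick a subtree $S$ of $T$ uniformly at random.
\item Move to $T'\in\NN_S(T)$ with probability proportional to $\exp(\LL(T'))$.
\end{enumerate}
(As in the analysis in~\cite{SV}, the weight of a tree is its likelihood, and not
the logarithm of it.) The chain is ergodic, and it is reversible with respect to
$\Pi(T)\propto\exp(\LL(T))$. Its mixing time $\Tmix$ is the least number of steps
after which it is within variation distance $1/(2\eee)$ of $\Pi$ for every
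initial tree.

\subsection{Results on the Convergence of MCMC}
\label{sec:results}

Markov chains on trees are best understood when there are no data. For example,
F\'eray and Teyssier~\cite{FT} recently showed that Aldous's chain, which moves
single leaves, reaches the uniform distribution in order $n^2$ steps. With data,
convergence can be slow. Mossel and Vigoda~\cite{MV} and \v{S}tefankovi\v{c} and
Vigoda~\cite{SVmix} found mixtures of two trees for which natural chains need
time exponential in $N$.

The published result closest to ours is the main theorem of \v{S}tefankovi\v{c}
and Vigoda~\cite{SV}. It gives rapid mixing of the chain above for data from a
single tree with branch lengths in $(\alpha\eps,\eps)$, provided that
$\eps<\eps_0$ and $N>N_0$. The proof lets $\eps\to0$ with the tree fixed. In this
limit, characters with two mutations are negligible and likelihood reduces to
parsimony, an observation which goes back to Felsenstein~\cite{F}. The threshold
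$\eps_0$ is not made explicit, and $N_0$ is exponential in $n$. Related
combinatorial facts about SPR moves were proved by Urheim, Ford and
St.~John~\cite{UFS} for parsimony on perfect data, and by Collienne and
Matsen~\cite{CM} for the Robinson--Foulds distance.

Much less data is enough to identify $T^*$. For discretized branch lengths below
a constant threshold, $O(\log n)$ characters suffice for the algorithm of
Daskalakis, Mossel and Roch~\cite{DMR}, and Roch and Sly~\cite{RS} proved the
same for the maximum likelihood tree. Clancy, Lyu and Roch~\cite{CLR} analyzed
the likelihood as a function of the branch lengths, on the correct topology and
near the true values. These works do not compare a wrong tree with its neighbors,
which is what a bound on the mixing time requires.

Our main result shows that the SPR chain converges quickly on short sequences,
and far outside the regime of one mutation per character.

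\begin{theorem}
\label{thm:main}
For all $\alpha,\kappa\in(0,1)$ there are $c_0,C_0>0$ such that the following
holds. Let $T^*$ be a tree on $n$ taxa with diameter $\Delta$, let $Q^*$ be
$\kappa$-bounded, and let $\Q$ be a non-empty set of $\kappa$-bounded rate
matrices. Suppose that $t^*_e\in[\alpha\eps,\eps]$ for all $e\in E(T^*)$, and
that
\[
0<\eps\le c_0\Delta^{-21},
\qquad
N\ge C_0\sqrt{\Delta}\,\eps^{-1}\ln n .
\]
Then, with probability at least $1-\exp(-c_0\eps N/\sqrt{\Delta})$ over the data,
the Heat Bath SPR Markov Chain satisfies
\[
\Tmix\le C_0\Delta^2\,n\ln n .
\]
On the same event $\Pi(T^*)\ge1-1/n$, and every $T\ne T^*$ has an SPR neighbor of
larger likelihood.
\end{theorem}

To see what the conditions mean, let $\Delta=O(\log n)$ and take $\eps$ as large
as allowed. Then $O(\log^{23}n)$ characters suffice, a typical character has
order $n/\log^{21}n$ mutations or more, and $\Tmix=O(n\log^3n)$. For trees of any
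shape, $1/\eps$, $N$ and $\Tmix$ can all be taken polynomial in $n$. The bound on
$N$ is within a factor $O(\sqrt\Delta)$ of the number of characters needed just to
see a mutation on every edge. We do not need $Q^*\in\Q$. Unlike~\cite{SV}, we do
need the candidate matrices to be uniformly bounded; this is automatic when $Q^*$
is known.

Our second result determines the order of the mixing time in the setting
of~\cite{SV}, where $\Q$ need not be bounded.

\begin{theorem}
\label{thm:tight}
For every $\alpha\in(0,1)$ and every rate matrix $Q^*$ there are $c_0,C_0>0$, and
for every $n$ there is $\eps_0>0$, such that the following holds. Let $T^*$ be a
tree on $n$ taxa and let $\Q$ be any set of rate matrices containing $Q^*$.
Suppose that $0<\eps<\eps_0$, that $t_e^*\in[\alpha\eps,\eps]$ for all $e$, and
that $N\ge C_0\eps^{-1}\ln n$. Then, with probability at least
$1-\exp(-c_0\eps N)$, we have $\Tmix\le C_0n\ln n$, and also
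$\Tmix\ge\frac14n\ln n$ if $n\ge C_0$.
\end{theorem}

The mixing time stated in \cite[Theorem~1]{SV} is $50n$, and our lower bound
shows that this needs a correction for large $n$. The final step of that proof
bounds the expected time to repair one edge of $T^*$. There can be $n-3$ edges to
repair, so the argument gives $O(n^2)$.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof} and
Theorem~\ref{thm:tight} in Section~\ref{sec:tight}. Section~\ref{sec:bayes}
extends Theorem~\ref{thm:main} to the posterior distribution, and
Section~\ref{sec:discussion} discusses the limits of the method.

\section{Proof of Rapid Mixing}
\label{sec:proof}

\subsection{Overview}

Given $T\ne T^*$, consider the maximal subtrees that $T$ shares with $T^*$. Some
pairs of them are siblings in $T^*$, and one SPR move makes such a pair siblings
in $T$. This is the move used in~\cite{SV}. It should increase the likelihood,
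because a mutation just above the pair has to be explained twice in $T$, and only
once after the move.

There are two obstacles. First, the optimal branch lengths of $T$ are unknown,
and they may be very long or very short. Second, there are far more trees than
characters. Hence $T$ may be arranged so that the surroundings of a given pair
imitate its mutations, and then the move need not gain anything.
Section~\ref{sec:inside} controls the branch lengths inside the shared subtrees.
Section~\ref{sec:outside}, which is the main part of the proof, shows that no tree
can imitate most of the pairs at once. Section~\ref{sec:move} computes the gain of
the move, and Section~\ref{sec:mixing} turns these gains into a contraction of
relative entropy. The randomness of the data enters only through $O(n^2)$
frequency estimates, so we need no union bound over trees.

In this section $c$ and $C$ denote positive constants which depend only on
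$\alpha$ and $\kappa$, and which may change from line to line. We use one more
constant $\sigma\in(0,1)$, chosen in the proof of Lemma~\ref{lem:gain}; the
constants $c,C$ do not depend on it. Put
\[
\lambda=\ln(1/\eps),\qquad \delta=\eps^{9/10},\qquad \eta=\eps^{11/10},\qquad
\xi=\sigma\eps/\Delta .
\]
By the choice of $c_0$ we may assume that $\eps$ is as small as we like in terms
of $\alpha,\kappa,\sigma$. In particular, since $\Delta^2\le\eps^{-2/21}$,
\begin{equation}
\label{eq:small}
\Delta^2\lambda\,\eps^{1/10}\le\lambda\,\eps^{1/210}\le\sigma^2 .
\end{equation}

For a $\kappa$-bounded matrix, all $t>0$ and all $i,j\in\Omega$, we have the
elementary bounds
\begin{equation}
\label{eq:P1}
c\min(t,1)\le P_t(i,j)\le1-c\min(t,1),\qquad P_t(i,i)\ge\eee^{-Ct}.
\end{equation}
Together with $P_{t+t'}=P_tP_{t'}$, they imply
\begin{equation}
\label{eq:P2}
P_{t+t'}(i,j)\ge\eee^{-Ct'}P_t(i,j),\qquad
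P_{t+\eps}(i,j)\ge(1-C\eps)\bigl(P_t(i,j)+c\eps\bigr).
\end{equation}

\subsection{Analyzing the Data}

Root every tree at the same leaf $o$. Let $y_s$ be the labeling of all vertices of
$T^*$ that produced $D_s$, and let $r_s=y_s(o)$. We drop the subscript $s$ when
the character is fixed. We write $\avg{\cdot}$ for the average over
$s=1,\dots,N$, and the \emph{frequency} of an event is the average of its
indicator.

An edge of $T^*$ \emph{mutates} if its ends have different labels. We define
\emph{noisy} vertices recursively, from the leaves up. A vertex $v\ne o$ is noisy
if some descendant within distance $11$ has a label other than $y(v)$, or if at
least two descendants at distance exactly $11$ are noisy. It is \emph{marked} if
it is noisy or $y(v)\ne r$.

For an internal vertex $u$ with parent $u'$ and children $a,b$, consider the three
events
\[
u'u\text{ mutates};\qquad
ua\text{ mutates or }a\text{ is noisy};\qquad
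ub\text{ mutates or }b\text{ is noisy}.
\]
We call $u$ \emph{active} if at least one of them occurs. We call it
\emph{simple} if exactly one of them occurs and $y(u')=r$.

The next lemma lists everything that we need to know about the data.

\begin{lemma}
\label{lem:data}
With probability at least $1-\exp(-c_0\eps N/\sqrt\Delta)$ the following hold in
$T^*$.
\begin{enumerate}
\item[(D1)] Every edge mutates with frequency at least $c\eps$. Every internal
vertex is active with frequency at most $C\eps$. Every vertex other than $o$ is
marked with frequency at most $C\Delta\eps$.
\item[(D2)] For every internal $u$, the event ``$u$ is active but not simple'' has
frequency at most $\sigma\eps/\sqrt\Delta$. So does the event ``$u$ is active and
$v$ is marked,'' for every $v\neq u$ that is neither an ancestor nor a descendant
of $u$.
\item[(D3)] Let $v_0,\dots,v_6$ be a downward path with $v_0\ne o$. For $i\le5$
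let $h_i$ be the child of $v_i$ off the path, and let $h_6=v_6$. With frequency at
least $c\eps$, no $h_i$ is noisy and
$y(h_0)=y(h_1)=y(h_2)\ne y(h_3)=\dots=y(h_6)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the label of its upper end, an edge mutates with probability between $c\eps$
and $C\eps$. Suppose that each proper descendant of $v$ is noisy with probability
at most $p$, given any value of its own label. Disjoint subtrees are independent
given the labels of their roots. Hence $v$ is noisy with probability at most
$C\eps+2^{22}p^2$, given any value of $y(v)$. By induction, $p=2C\eps$ works for
every vertex.

It follows that $u$ is active with probability at most $C\eps$, even given all
labels outside its subtree. It also follows that a vertex is marked with
probability at most $C\Delta\eps$, and that any two of the three events at $u$
occur together with probability at most $C\eps^2$. Thus the events in (D2) have
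probability at most $C\Delta\eps^2\le\sigma\eps/(6\sqrt\Delta)$. The event in
(D3) has probability at least $c\eps$, since it suffices that $v_2v_3$ mutates,
that the other eleven edges from $v_0,\dots,v_5$ to their children do not, and
that no $h_i$ is noisy.

There are $O(n^2)$ events in all. By Chernoff's bounds, each frequency estimate
fails with probability at most $\exp(-c\sigma\eps N/\sqrt\Delta)$. A union bound
completes the proof if $C_0$ is large.
\end{proof}

For the rest of Section~\ref{sec:proof} we assume (D1)--(D3).

\subsection{Analyzing Likelihood on Common Subtrees}
\label{sec:inside}

We use only one property of optimal parameters. Call $(Q,\vt)$, with $Q\in\Q$,
\emph{stable} for $T$ if, for every $j$, changing the lengths of $j$ edges
increases $\ell_T$ by at most $j\xi N$. In particular, $(Q,\vt)$ is stable
whenever $\ell_T(Q,\vt)\ge\LL(T)-\xi N$.

A vertex $v\ne o$ of $T$ is \emph{common} if the rooted subtree below it is also
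the subtree below a vertex of $T^*$. We then identify the two subtrees. Given
branch lengths on $T$, a common vertex is \emph{tame} if, in the subtree below it,
\begin{enumerate}
\item[(T1)] every edge has length at most $\delta$, and
\item[(T2)] every downward path of six edges has an edge of length at least
$\eps^3$.
\end{enumerate}
For a fixed character, let $L_v(i)$ be the probability under $(T,Q,\vt)$ of the
observed labels below $v$, given that $v$ has label $i$. We rescale this vector so
that $\max_iL_v(i)=1$.

The following lemma says that on a tame subtree the likelihood recovers the true
label of the root. A result of this kind, for two labels and for branch lengths
within constant factors of the truth, is due to Clancy, Lyu, Roch and
Sly~\cite{CLRS}.

\begin{lemma}
\label{lem:message}
If $v$ is tame and not noisy, then $L_v(y(v))=1$ and $L_v(i)\le C\delta^2$ for all
$i\ne y(v)$.
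\end{lemma}

\begin{proof}
Put $y=y(v)$, and for a vector $L$ let $\rho(L)=\max_{i\ne y}L(i)/L(y)$. By
\eqref{eq:P1},
\[
\rho(P_tL)\le2\rho(L)+C\delta\quad\text{if }t\le\delta,\qquad
\rho(P_tL)\le C\eps^{-3}\quad\text{if }t\ge\eps^3 .
\]
The vector at a vertex is proportional to the entrywise product of the vectors
$P_tL$ from its two children, and $\rho$ is submultiplicative. Therefore, in a
tame subtree,
\begin{equation}
\label{eq:two}
\text{if both children have $\rho\le\delta$, then the parent has
$\rho\le C\delta^2\le\delta$.}
\end{equation}

We use induction on the height of $v$. All descendants within distance $11$ have
true label $y$, so the leaves among them have $\rho=0$. By induction, the
descendants at distance $11$ have $\rho\le\delta$, with at most one exception. If
there is no exception, then \eqref{eq:two} finishes the proof.

Otherwise let $v=v_0,\dots,v_{11}$ be the path to the exception. By
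\eqref{eq:two}, the children of $v_0,\dots,v_{10}$ off this path have
$\rho\le\delta$. By (T2), some edge $v_iv_{i+1}$ with $i\ge5$ has length at least
$\eps^3$. Hence $\rho(L_{v_i})\le C\delta\eps^{-3}$, and
$\rho(L_{v_j})\le C\delta(\rho(L_{v_{j+1}})+\delta)$ for $j<i$. Four steps give
$\rho(L_{v_{i-4}})\le C(\delta^5\eps^{-3}+\delta^2)\le\delta$. Since $i-4\ge1$, we
can apply \eqref{eq:two} to $v_{i-5},\dots,v_0$.
\end{proof}

We will twice use the following construction. Join two tame vertices $a,b$ to a
parent by edges of length $\eps$, and give the edge above that parent length
$t+\eps$. The vector passed up through this edge is
\[
J_t(i)=\sum_{x\in\Omega}P_{t+\eps}(i,x)\,(P_\eps L_a)(x)\,(P_\eps L_b)(x).
\]
By \eqref{eq:P1}, $J_t(i)\ge c\eps^2$ for every character. If $a$ and $b$ are not
noisy and have the same true label, then for all $t$ and $i$,
\begin{equation}
\label{eq:join}
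J_t(i)\ge(1-C\eps)(P_tL_b)(i),\qquad (P_tL_a)(i)\le1-c\min(t,1)+\eps .
\end{equation}
Indeed, if the common label is $y$, then Lemma~\ref{lem:message} bounds both
$(P_tL_a)(i)$ and $(P_tL_b)(i)$ by $P_t(i,y)+C\delta^2$, whereas
$J_t(i)\ge(1-C\eps)P_{t+\eps}(i,y)$. Now \eqref{eq:join} follows from
\eqref{eq:P1}, \eqref{eq:P2} and $\delta^2=o(\eps)$.

We next show that stability forces tameness, whatever the rest of the tree looks
like.

\begin{lemma}
\label{lem:tame}
Let $T$ be any tree, possibly $T^*$, and let $(Q,\vt)$ be stable for $T$. Then
every common vertex is tame.
\end{lemma}

\begin{proof}
Leaves are tame. Let $v$ be a common vertex whose children $a,b$ are tame. Let
$t_v,t_a,t_b$ be the lengths of the edges above these vertices, with $t_a\ge t_b$.
The likelihood of a character is a non-negative linear function of the vector
passed up through the edge above $v$, so it is enough to compare such vectors.

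For (T1), replace the three lengths by $t_v+t_b+\eps,\ \eps,\ \eps$. The old
vector is $P_{t_v}\bigl((P_{t_a}L_a)(P_{t_b}L_b)\bigr)\le1$, and the new one is
$J_{t_v+t_b}$. If $v$ is not active, then by \eqref{eq:join} the log-likelihood of
the character increases by at least $c\min(t_a,1)-C\eps$. If $v$ is active, it
decreases by at most $3\lambda$. Stability and (D1) give
$c\min(t_a,1)-C\eps\lambda\le3\xi$. Hence $t_b\le t_a\le C\eps\lambda\le\delta$.

For (T2), suppose that all edges of a downward path $v=v_0,\dots,v_6$ are shorter
than $\eps^3$. Add $\eps$ to the lengths of $v_2v_3$ and of the edge above $v$. By
\eqref{eq:P2}, no character loses more than $C\eps$. Consider a character as in
(D3), and compute the vector passed up from $L_{h_0},\dots,L_{h_6}$ without further
rescaling. A labeling of the path either changes along an edge, or it is constant
and disagrees with the true labels of at least three of $h_0,\dots,h_5$. So by
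Lemma~\ref{lem:message} the old vector is at most
$C(\eps^3+\delta^3)\le C\eps^{2.7}$. The new vector is at least $c\eps^2$, as we
see by allowing changes only on the two lengthened edges. The total gain is at
least $(c\eps\lambda-C\eps)N>2\xi N$, which contradicts stability.
\end{proof}

\subsection{Analyzing the Rest of the Tree}
\label{sec:outside}

Fix $T\ne T^*$. We call its maximal common vertices the \emph{tips}. Their
subtrees partition the leaves other than $o$, and their number $k$ is at least
two. Let $H$ be the tree obtained from $T$ by deleting everything strictly below
the tips. It has $2k-1$ edges, and we write $d$ for its graph distance.

A \emph{cherry} is a pair of tips that are siblings in $T^*$. By maximality they
are not siblings in $T$. Let $m$ be the number of cherries. Each of the $k-1$
internal vertices of $T^*$ above the tips is an ancestor of a cherry, and a cherry
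has at most $\Delta$ ancestors. Hence
\begin{equation}
\label{eq:km}
k\le2\Delta m .
\end{equation}

The log-likelihood splits as
\begin{equation}
\label{eq:split}
\ell_T(Q,\vt)=\ell_0+\sum_s\ln\nu_s,\qquad
\nu_s=\sum_x\ \prod_{uv\in E(H)}P_{t_{uv}}(x_u,x_v)\prod_{\text{tips }a}L_a(x_a).
\end{equation}
Here $x$ ranges over the labelings of $H$ with $x_o=r_s$, and edges are directed
away from $o$. The term $\ell_0$ collects the factors $\pi(r_s)$ and the rescaling
factors of the $L_a$, so it depends only on $Q$ and the lengths below the tips.
Note that $\nu_s\le1$. The same splitting, with the same $\ell_0$, applies to every
tree that contains the $k$ subtrees.

Call an edge of $H$ \emph{long} if its length exceeds $\delta$, and let $\Lambda$
be the set of ends of long edges. The next lemma bounds how much worse $T$ is than
$T^*$, and shows that long edges are much rarer than cherries.

\begin{lemma}
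\label{lem:coarse}
\begin{enumerate}
\item Let $(Q,\vt')$ be stable for $T^*$. Define $\vt$ on $T$ by copying $\vt'$
below the tips and using length $\eps$ on $H$. Then
$\ell_T(Q,\vt)\ge\ell_{T^*}(Q,\vt')-Ck\Delta\eps\lambda N$.
\item If $(Q,\vt)$ is stable for $T$, then $|\Lambda|\le C\sigma^2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts the tips are tame, by Lemma~\ref{lem:tame}. Suppose first that all
edges of $H$ have length $\eps$. Give each marked tip $a$ a label that maximizes
$L_a$, and label all other vertices by $r$. This single term of $\nu_s$ shows that
$\ln\nu_s\ge-Ck\eps-2\lambda k_s$, where $k_s$ is the number of marked tips. By
(D1), $\avg{k_s}\le Ck\Delta\eps$, and so
\begin{equation}
\label{eq:coarse}
\avg{\ln\nu_s}\ge-Ck\Delta\eps\lambda .
\end{equation}
Since $\ell_{T^*}(Q,\vt')\le\ell_0$, part 1 follows.

For part 2, stability shows that \eqref{eq:coarse} also holds for the given
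lengths, with a larger $C$. An unmarked tip has $L_a(i)\le1/2$ for $i\ne r$. Hence
$\nu_s\le2^{k_s}\EE\,2^{-X}$, where $X$ counts the tips not labeled $r$ when the
Markov process $(Q,\vt)$ is run on $H$ from $x_o=r$.

Partition the edges of $H$ into $k$ downward paths as follows. One path starts with
the edge at $o$, and one starts with the longer child edge of each internal vertex.
Every path then follows shorter child edges until it reaches a tip. (Ties are
broken in a fixed way.) The first edges of the paths carry at least half of the sum
$\Sigma=\sum_{e\in E(H)}\min(t_e,1)$. Reveal the labels path by path, in order of
the depth of the starting vertex. By \eqref{eq:P1}, a path of total length $t$ ends
in a label other than $r$ with conditional probability at least $c\min(t,1)$.
Therefore $\EE\,2^{-X}\le\eee^{-c\Sigma}$.

Comparing with \eqref{eq:coarse}, we get $\Sigma\le Ck\Delta\eps\lambda$. Thus
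$|\Lambda|\le2\Sigma/\delta\le Ck\Delta\lambda\eps^{1/10}$, and part 2 follows from
\eqref{eq:km} and \eqref{eq:small}.
\end{proof}

Let $\PP_s$ be the distribution on labelings of $H$ that is proportional to the
terms of $\nu_s$. It describes the ancestral labels that $(T,Q,\vt)$ infers from
$D_s$. For the $j$th cherry $\{a,b\}$, let $u_j$ be its parent in $T^*$. Its
\emph{border} $B_j$ is the set of vertices of $H$ at distance exactly two from the
set $\{a,b\}$. A border has at most four vertices, and a vertex lies in at most six
borders. Put
\[
f_j=\avg{\one[u_j\text{ is active}]\cdot
\PP_s(x_z\ne r_s\text{ for some }z\in B_j)} .
\]
The bound $f_j\le C\eps$ is immediate from (D1). Our main technical lemma gains a
factor $\sigma$ on average. In words, when a mutation occurs near a typical cherry,
the inferred labels around it in $T$ still agree with the root.

\begin{lemma}
\label{lem:border}
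If $(Q,\vt)$ is stable for $T$, then $\sum_{j=1}^mf_j\le C\sigma\eps m$.
\end{lemma}

The idea is to enlarge the marked tips and the long edges to a set $W_s$ outside of
which their influence is weak. The enlargement is purely combinatorial, so the
pairwise estimates (D2) are enough to show that it seldom reaches the border of an
active cherry. Very short edges could carry influence over long distances. We
therefore lengthen all edges of $H$ slightly, and use stability to return to the
original lengths.

\begin{proof}
Let $\beta=7/10$. Let $Z_s$ consist of $\Lambda$ and the marked tips. Among the sets
$W$ with $Z_s\subseteq W\subseteq V(H)$, let $W_s$ minimize
\[
\Phi(W)=|W|-\beta\cdot\#\{\text{edges of $H$ with both ends in }W\}.
\]
Let $\nu_s^+$ and $\PP_s^+$ be defined like $\nu_s$ and $\PP_s$, after adding $\eta$
to the length of every edge of $H$. We use three claims, which are proved below.

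\begin{claim}
\label{claim:reach}
If $z\in W_s$, then $\sum_{v\in Z_s}\beta^{d(z,v)}\ge1$.
\end{claim}

\begin{claim}
\label{claim:schur}
For all $Y,Y'\subseteq V(H)$ we have
$\sum_{z\in Y}\sum_{v\in Y'}\beta^{d(z,v)}\le C\sqrt{|Y||Y'|}$.
\end{claim}

\begin{claim}
\label{claim:peierls}
For all $Y\subseteq V(H)\setminus W_s$ we have
$\PP_s^+(x_z\ne r_s\text{ for all }z\in Y)\le\sigma^{|Y|}$.
\end{claim}

Let $Y_s$ be the union of the sets $B_j\setminus W_s$ over those $j$ for which
$u_j$ is active. Let $X_s$ be the number of $z\in Y_s$ with $x_z\ne r_s$. Then
\begin{equation}
\label{eq:twoterms}
\sum_jf_j\le6\avg{\EE_sX_s}
+\sum_j\sum_{z\in B_j}\avg{\one[u_j\text{ is active and }z\in W_s]} .
\end{equation}

Consider the first term. By \eqref{eq:P2}, each term of $\nu_s^+$ is at least
$\eee^{-Ck\eta}$ times the corresponding term of $\nu_s$. Hence
$\PP_s\le\eee^{K_s}\PP_s^+$, where $K_s=Ck\eta+\ln(\nu_s^+/\nu_s)$. By stability,
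\eqref{eq:km} and \eqref{eq:small},
\[
\avg{K_s}\le Ck(\eta+\xi)\le C\sigma\eps m .
\]
Now $2^{X_s}$ counts the subsets of $Y_s$ on which no label is $r_s$. So Jensen's
inequality and Claim~\ref{claim:peierls} give
\[
2^{\EE_sX_s}\le\eee^{K_s}\,\EE_s^+2^{X_s}\le\eee^{K_s}(1+\sigma)^{|Y_s|}.
\]
By (D1), $\avg{|Y_s|}\le C\eps m$. Taking logarithms and averaging, we obtain
$\avg{\EE_sX_s}\le C\sigma\eps m$.

For the second term, let $z$ lie on the border of the cherry $\{a,b\}$. The vertices
$a$ and $b$ contribute at most $2\beta^2=49/50$ to the sum in
Claim~\ref{claim:reach}. Therefore
\[
\one[z\in W_s]\le50\sum_{v\in Z_s\setminus\{a,b\}}\beta^{d(z,v)} .
\]
In $T^*$, no tip other than $a,b$ is an ancestor or a descendant of $u_j$. By (D1),
(D2) and Claim~\ref{claim:schur}, the second term of \eqref{eq:twoterms} is thus at
most
\[
50\sum_j\sum_{z\in B_j}\Bigl(\frac{\sigma\eps}{\sqrt\Delta}
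\sum_{\text{tips }v}\beta^{d(z,v)}+C\eps\sum_{v\in\Lambda}\beta^{d(z,v)}\Bigr)
\le C\sigma\eps\sqrt{\frac{mk}{\Delta}}+C\eps\sqrt{m|\Lambda|}.
\]
This is at most $C\sigma\eps m$, by \eqref{eq:km} and Lemma~\ref{lem:coarse}.
\end{proof}

It remains to prove the three claims. The second is an instance of the Schur test,
and the third is a Peierls argument.

\begin{proof}[Proof of Claim~\ref{claim:reach}]
We may assume $z\notin Z$. Direct the edges of $H$ away from $z$, and keep each one
independently with probability $\beta$. Let $U$ be the set of vertices reachable
from $z$ along kept edges inside $W\setminus Z$. Let $e_1$ and $e_2$ count the edges,
kept or not, with tail in $U$ and head in $W\setminus Z$ and in $Z$, respectively.
These are all the edges inside $W$ that meet $U$. By the minimality of $W$,
\[
0\ge\Phi(W)-\Phi(W\setminus U)=|U|-\beta(e_1+e_2).
\]
Whether an edge is kept is independent of whether its tail lies in $U$, so
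$\EE|U|=1+\beta\,\EE e_1$. Hence
$1\le\beta\,\EE e_2\le\sum_{v\in Z}\beta^{d(z,v)}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:schur}]
Let $h(v)=2^{-d(o,v)/2}$. At most $2^j$ vertices can be reached from $z$ by $i$ steps
up followed by $j$ steps down. Since $\beta\sqrt2<1$,
\[
\sum_v\beta^{d(z,v)}h(v)\le h(z)\sum_{i,j\ge0}(\beta\sqrt2)^{i+j}\le Ch(z).
\]
So the symmetric non-negative matrix $(\beta^{d(z,v)})$ has operator norm at most
$C$. Apply this to the indicator vectors of $Y$ and $Y'$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:peierls}]
Fix a labeling $x$, and let $U$ be a connected component of
$\{v\notin W:x_v\ne r\}$. Note that $o\notin U$. Suppose that $U$ contains $p$ tips,
that $e_1$ edges join $U$ to $W$, and that $e_2$ edges join $U$ to the remaining
vertices. Counting degrees gives $e_1+e_2+2p=|U|+2$. The inequality
$\Phi(W\cup U)\ge\Phi(W)$ reads $|U|\ge\beta(|U|-1+e_1)$, that is,
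$e_1\le1+3|U|/7$. Hence the integer $q=|U|+2-2e_1$ satisfies $q\ge|U|/7$. In
particular $q\ge1$, and so $|U|+2\le9q$.

We compare the weight of $x$ with its weight after $U$ is relabeled by $r$. Since $U$
avoids $Z$, the edges meeting $U$ have lengths in $[\eta,2\delta]$, and the tips in
$U$ are unmarked. The ratio of the old factor to the new factor is then at most
\begin{itemize}
\item $2$ for an edge inside $U$;
\item $C/\eta$ for each of the $e_1$ edges;
\item $C\delta$ for each of the $e_2$ edges, because its other end has label $r$;
\item $C\delta^2$ for each tip in $U$, by Lemma~\ref{lem:message}.
\end{itemize}
The ratio of the weights is therefore at most
\[
C^{|U|}\delta^{|U|+2-e_1}\eta^{-e_1}=C^{|U|}\eps^{q-(|U|+2)/10}
\le C^{|U|}\eps^{q/10}\le(C\eps^{1/70})^{|U|}.
\]

Now suppose that $x_z\ne r$ for all $z\in Y$, and let $U'$ be the union of the
components that meet $Y$. Distinct components are not adjacent, so their ratios
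multiply. For a given $U'$, relabeling is at most $3^{|U'|}$-to-one. Hence each set
$U'$ arises with probability at most $(C\eps^{1/70})^{|U'|}$. There are at most $8^i$
possible sets of size $i$, since $U'$ can be found by exploring from $Y$ and asking
about at most three neighbors of each of its vertices. Summing over $i\ge|Y|$ proves
the claim for $Y\neq\emptyset$ and small $\eps$. The case $Y=\emptyset$ is trivial.
\end{proof}

\subsection{Analyzing an SPR Move}
\label{sec:move}

A cherry $\{a,b\}$ has two \emph{joining moves}: we can regraft the subtree of $a$
onto the edge above $b$, or the other way around. The first move replaces four edges,
namely the three at the parent of $a$ and the one above $b$, by four new edges. The
second is symmetric. We now show that for at least half of the cherries, one of these
moves gives a substantial gain.

\begin{lemma}
\label{lem:gain}
There is $c_1>0$, depending only on $\alpha$ and $\kappa$, such that the following
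holds with $G=c_1\eps\lambda N$. Let $(Q,\vt)$ be stable for $T\ne T^*$. Then for at
least $m/2$ cherries there is a joining move, and a choice of lengths for its four new
edges, that increases the log-likelihood by at least $2G$.
\end{lemma}

\begin{proof}
For a tip $a$, let $z_a$ be its parent in $T$ and let $t_a$ be the length of $z_aa$.
By Lemma~\ref{lem:border} and Markov's inequality, at least $3m/4$ cherries have
$f_j\le C\sigma\eps$. At most $2|\Lambda|$ cherries $\{a,b\}$ have $z_a$ or $z_b$ in
$\Lambda$. By Lemma~\ref{lem:coarse} this is at most $m/4$ if $\sigma$ is small. So it
suffices to treat a cherry with $f_j\le C\sigma\eps$ for which all edges at $z_a$ and
$z_b$ have length at most $\delta$. Write $u=u_j$, and assume $t_a\ge t_b$.

Detach $a$, keeping $z_a$ as a vertex of degree two. (Suppressing it and adding the two
lengths does not change the likelihood.) Subdivide $z_bb$ by a new vertex, and attach
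$a$ there. Give the two edges below the new vertex length $\eps$, and the edge above it
length $t_b+\eps$.

Let $\chi$ be a labeling of the border. Consider the edges at $z_a$ or $z_b$ other than
$z_aa$ and $z_bb$. Let $\Gamma_\chi(i,i')$ be the product of their transition
probabilities when $z_a,z_b$ have labels $i,i'$. By \eqref{eq:split}, the move
multiplies the likelihood of $D_s$ by $\EE_sR(\chi)$, where
\[
R(\chi)=\frac{\sum_{i,i'}\Gamma_\chi(i,i')\,J_{t_b}(i')}
{\sum_{i,i'}\Gamma_\chi(i,i')\,(P_{t_a}L_a)(i)\,(P_{t_b}L_b)(i')} .
\]
By Jensen's inequality, the gain is at least $N\avg{\EE_s\ln R}$. If $\chi\equiv r$,
then
\begin{equation}
\label{eq:Gamma}
1/2\le\Gamma_\chi(r,r)\le1,\qquad
\Gamma_\chi(i,i')\le C\delta^2\quad\text{for }(i,i')\ne(r,r).
\end{equation}
The second bound holds because at least two of the edges carry a change, whether or not
$z_a$ and $z_b$ are adjacent.

We divide the pairs $(s,\chi)$ into four cases. The \emph{mass} of a case is its
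probability when $s$ is uniform and $\chi$ is drawn from $\PP_s$.

\emph{Case 1: $u$ is not active.} This case has mass at least $1/2$. By
\eqref{eq:join}, $\ln R\ge ct_a-C\eps$ for every $\chi$.

\emph{Case 2: $u$ is active, and either $u$ is not simple or $\chi\not\equiv r$.} By
(D2), the mass is at most $\sigma\eps+f_j\le C\sigma\eps$. Since $J_{t_b}\ge c\eps^2$,
we have $\ln R\ge-3\lambda$.

\emph{Case 3: $u$ is simple, $\chi\equiv r$, and the edge above $u$ does not mutate.}
The mass is at most $C\eps$. One of $a,b$ is unmarked, so one of $L_a(r),L_b(r)$ equals
$1$. Call the other value $h$. By \eqref{eq:Gamma}, the numerator of $R$ is at least
$c(h+\eps)$, and the denominator is at most $h+Ct_a+C\delta^2$. Hence
$\ln R\ge-C-\ln(1+t_a/\eps)$.

\emph{Case 4: $u$ is simple, $\chi\equiv r$, and the edge above $u$ mutates.} By (D1)
and Case~2, the mass is at least $c\eps-C\sigma\eps$. Here $a$ and $b$ are not noisy,
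and $y(a)=y(b)\ne r$. The numerator is at least $c\eps$ and the denominator is at most
$C\delta^2$. Hence $\ln R\ge0.8\lambda-C\ge\lambda/2$.

Adding the four cases, we get
\[
\avg{\EE_s\ln R}\ge\bigl(ct_a-C\eps\ln(1+t_a/\eps)\bigr)-C\eps+(c-C\sigma)\eps\lambda .
\]
The first bracket is at least $-C\eps$, whatever the value of $t_a$. We now fix $\sigma$
small enough that the coefficient $c-C\sigma$ is at least $c/2$, and that the
requirement in the first paragraph is met. The lemma follows, since $\lambda$ is large.
\end{proof}

\subsection{Proof of Rapid Mixing: Theorem~\ref{thm:main}}
\label{sec:mixing}

Put
\[
V(T)=\LL(T^*)-\LL(T),\qquad g_S(T)=\max_{T'\in\NN_S(T)}\LL(T')-\LL(T).
\]
It is known that one much better neighbor for every state yields a spectral gap; see
Yang, Wainwright and Jordan~\cite{YWJ} and Chang and Zhou~\cite{CZ}. To obtain a
near-linear mixing time that does not grow with $N$, we use all of the improving moves
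together and track relative entropy. The next lemma holds for any real function $\LL$
on trees.

\begin{lemma}
\label{lem:mix}
Let $0<\theta\le1$, $M\ge1$ and $G\ge100\ln(n/\theta)$. Suppose that every $T\ne T^*$
satisfies
\[
V(T)\le MG,\qquad \sum_{S:\,g_S(T)\ge G}g_S(T)\ge\max\{G,\theta V(T)\}.
\]
Then $\Pi(T^*)\ge1-\eee^{-G/2}$ and $\Tmix\le\lceil(8n/\theta)\ln(100M)\rceil$.
\end{lemma}

\begin{proof}
Starting from any tree, moves that gain at least $G$ can be repeated until we reach
$T^*$. Hence $V(T)\ge jG$ if $T$ is at SPR distance $j$ from $T^*$. There are at most
$(8n^2)^j$ such trees, so $\sum_{T\ne T^*}\eee^{-V(T)}\le\eee^{-G/2}$. This proves the
first assertion. It also shows that every distribution $\rho$ on trees satisfies
\begin{equation}
\label{eq:KLV}
\KL(\rho\|\Pi)\le\EE_\rho[-\ln\Pi(T)]\le\EE_\rho V+\eee^{-G/2}.
\end{equation}

Draw $T$ from $\rho$ and draw a uniform subtree $S$ of $T$. Let
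$\mathcal B=(S,\NN_S(T))$. If $T$ were drawn from $\Pi$, its conditional law given
$\mathcal B$ would be the heat bath law $\Pi_{\mathcal B}$ on $\NN_S(T)$. Let
$\rho_{\mathcal B}$ be its conditional law under $\rho$, and let $\rho'$ be the law
after one step. The chain rule and the data processing inequality give
\[
\KL(\rho'\|\Pi)\le\KL(\rho\|\Pi)-\EE\,\KL(\rho_{\mathcal B}\|\Pi_{\mathcal B}).
\]
We bound the last term with the standard inequality
\begin{equation}
\label{eq:DV}
\KL(\rho_1\|\rho_2)\ge\EE_{\rho_1}F-\ln\EE_{\rho_2}\eee^F,
\end{equation}
taking $F=\frac12g_S\one[g_S\ge G]$. Since $\Pi_{\mathcal B}(T)\le\eee^{-g_S(T)}$, we
have $\EE_{\Pi_{\mathcal B}}\eee^F\le1+2n\eee^{-G/2}$. By hypothesis,
$\EE F\ge\theta\,\EE_\rho V/(8n)$. Together with \eqref{eq:KLV}, this yields
\[
\KL(\rho'\|\Pi)\le\Bigl(1-\frac{\theta}{8n}\Bigr)\KL(\rho\|\Pi)+3n\eee^{-G/2}.
\]

The initial divergence is at most $2MG$. After the stated number of steps, the law $\rho$
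of the chain therefore has
$\KL(\rho\|\Pi)\le G/50+24n^2\eee^{-G/2}/\theta\le G/50+1$. Now apply \eqref{eq:DV} with
$F=\frac12G\,\one[T\ne T^*]$. It gives
$\rho(T\ne T^*)\le(2/G)(G/50+1+\ln2)<1/10$. Both $\rho$ and $\Pi$ give $T^*$ probability
more than $9/10$, so their variation distance is less than $1/(2\eee)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemma~\ref{lem:data}, and let $G$ be as in
Lemma~\ref{lem:gain}. Fix $T\ne T^*$. Choose parameters whose log-likelihood is within
$\min(\xi N,G)$ of $\LL(T)$. They are stable, so by Lemma~\ref{lem:gain} there are at
least $m/2>0$ distinct subtrees $S$ with $g_S(T)\ge G$.

Next apply part 1 of Lemma~\ref{lem:coarse} to nearly optimal parameters for $T^*$. With
\eqref{eq:km}, it gives
\[
V(T)\le Ck\Delta\eps\lambda N\le C\Delta^2mG .
\]
So Lemma~\ref{lem:mix} applies with $\theta=c/\Delta^2$ and $M=Cn^3$. Its condition on $G$
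holds for large $C_0$, because $G\ge c_1C_0\ln n$ and $\Delta<n$. All assertions of the
theorem follow.
\end{proof}

\section{Tight Bounds for Very Short Branches}
\label{sec:tight}

\subsection{Analyzing the Parsimony Score}

For $e\in E(T^*)$, let $K_e$ be the set of leaves below $e$. Let $\cut_e(T)$ be the least
number of edges whose removal separates $K_e$ from the other leaves in $T$. Given positive
weights $N_e$ with minimum $N_{\min}$, define, as in~\cite{SV},
\[
A(T)=\sum_{e\in E(T^*)}N_e\cut_e(T).
\]
A tree is determined by its splits, so $A(T)\ge A(T^*)+N_{\min}$ for $T\ne T^*$. Put
$a_S(T)=A(T)-\min_{T'\in\NN_S(T)}A(T')$.

The argument in~\cite{SV} finds one useful move from each tree. The following lemma shows
that the gains available from all subtrees add up to the entire excess score.

\begin{lemma}
\label{lem:drift}
For every tree $T$,
\[
\sum_{S:\,a_S(T)\ge N_{\min}}a_S(T)\ \ge\ A(T)-A(T^*).
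\]
\end{lemma}

\begin{proof}
Give each edge $e$ of $T^*$ length $N_e$. A map $\varphi:V(T)\to V(T^*)$ that fixes the
leaves sends each edge $uv$ to the path from $\varphi(u)$ to $\varphi(v)$. The edges whose
paths contain $e$ separate $K_e$ from the other leaves. Hence the total length of the paths
is at least $A(T)$.

Equality can be attained, by the uncrossing argument familiar from facility location
(cf.~\cite{PR}). Among the sets $U\subseteq V(T)$ whose leaves are exactly $K_e$, let $U_e$
have minimum edge boundary $\partial U$, and subject to this, minimum size. The sum
$|\partial U|+|\partial U'|$ is at least $|\partial(U\cap U')|+|\partial(U\cup U')|$, and it
is also at least $|\partial(U\setminus U')|+|\partial(U'\setminus U)|$. The first inequality
shows that $K_e\subseteq K_f$ implies $U_e\subseteq U_f$. The second shows that
$K_e\cap K_f=\emptyset$ implies $U_e\cap U_f=\emptyset$. So for each vertex $z$, the edges $e$
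with $z\in U_e$ form a path from $o$. Let $\varphi(z)$ be its other end. Then $\varphi$ fixes
the leaves, and $e$ lies on the paths of exactly $|\partial U_e|=\cut_e(T)$ edges.

Consider an edge $uv$ of $T$, and let $S$ be the side containing $u$. Let $I_v$ be the union
of $\varphi(v)$ and the paths of the edges on the side containing $v$. It is connected, so it
meets the path of $uv$ in a segment from some vertex $p$ to $\varphi(v)$. Let $b_S$ be the
length of this segment. Either $b_S=0$ or $b_S\ge N_{\min}$. In the second case $p$ lies on
the path of some edge on the side of $v$. Regraft $S$ onto that edge, and map the new vertex
to $p$. The total length drops by $b_S$, and suppressing $v$ cannot increase it. Thus
$a_S(T)\ge b_S$.

Finally, suppose that $\cut_e(T)\ge2$ and that $e$ lies on the path of $uv$. Then $e$ also lies
on the path of another edge, and so it belongs to $I_u$ or $I_v$. Hence $N_e$ is counted in
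$b_S$ for at least one side $S$ of $uv$. Summing over all edges $uv$, we get
\[
\sum_Sb_S\ \ge\sum_{e:\,\cut_e(T)\ge2}N_e\cut_e(T)\ \ge\ A(T)-A(T^*).\qedhere
\]
\end{proof}

\subsection{Proof of the Tight Bounds: Theorem~\ref{thm:tight}}

We first reduce likelihood to parsimony. This step is a finite-sample version of
\cite[Lemma~2]{SV}. The upper bound then follows from Lemmas~\ref{lem:mix}
and~\ref{lem:drift}, and the lower bound is a coupon collector argument.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In this proof $c,C$ depend only on $\alpha$ and $Q^*$, while the constants in $O(\cdot)$ may
also depend on $n$. Let $N_e$ be the number of characters in which $e$ is the only edge that
mutates. Let $\hat\pi$ be the empirical distribution of the $r_s$, and let $\pi^*$ be the
stationary distribution of $Q^*$. For small $\eps$, the following hold with probability at least
$1-\exp(-c_0\eps N)$:
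\begin{itemize}
\item $c\eps N\le N_e\le C\eps N$ for all $e$;
\item $\|\hat\pi-\pi^*\|_\infty\le\sqrt\eps$;
\item at most $\eps N/\sqrt\lambda$ characters have two or more mutations.
\end{itemize}
The first two follow from the bounds of Chernoff and Hoeffding. The third follows from
$\Pr(\mathrm{Bin}(N,p)\ge x)\le(\eee Np/x)^x$ with $p=O(\eps^2)$.

Put $\ell^*=\sum_s\ln\pi^*(r_s)$. We claim that every tree $T$ satisfies
\begin{equation}
\label{eq:pars}
\LL(T)=\ell^*-\lambda A(T)+O(\eps N\sqrt\lambda).
\end{equation}
Write the likelihood of $D_s$ as $\pi(r_s)p_s$. For the lower bound, take $Q^*$ and let all
lengths be $\eps$. Then $\ln p_s$ is at least $-O(\eps)$ if nothing mutates, at least
$-\lambda\cut_e(T)-O(1)$ if only $e$ mutates, and at least $-O(\lambda)$ in every case. Summing
over $s$ gives the lower bound.

For the upper bound, take any $(Q,\vt)$ whose log-likelihood is within $\eps N$ of $\LL(T)$. We
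have
\[
\sum_s\ln\pi(r_s)\le\ell^*+N\KL(\hat\pi\|\pi^*)\le\ell^*+C\eps N,
\]
so the lower bound implies $\sum_s\ln p_s\ge-O(\eps\lambda N)$. For each label $i$, at least $cN$
characters are constant and equal to $i$. These characters must have $p_s\ge1-O(\eps\lambda)$.
Every edge lies on a path from $o$ to a leaf, and $P_t(i,i)$ is non-increasing in $t$ by
reversibility. Hence $P_{t_f}(i,i)\ge1-O(\eps\lambda)$ for every edge $f$ of $T$ and every $i$. A
character in which only $e$ mutates needs at least $\cut_e(T)$ changes on $T$, so it has
$\ln p_s\le-\lambda\cut_e(T)+O(\ln\lambda)$. This proves \eqref{eq:pars}.

Let $G=\lambda N_{\min}/2$, and choose $\eps_0$ so that the error in \eqref{eq:pars} is at most
$G/2$. If $a_S(T)\ge N_{\min}$, then $g_S(T)\ge\lambda a_S(T)/2\ge G$. Also
$V(T)\le2\lambda(A(T)-A(T^*))\le Cn^2G$. By Lemma~\ref{lem:drift}, we can apply
Lemma~\ref{lem:mix} with $\theta=1/4$ and $M=Cn^2$, provided that $C_0$ is large. This proves the
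upper bound on $\Tmix$, and it shows that $\Pi(T^*)\ge1-\eee^{-G/2}$.

We turn to the lower bound on $\Tmix$. The internal edges of $T^*$ form a tree of maximum degree
at most three, so they contain a matching $\mathcal M$ of size at least $(n-3)/3$. Contract the
edges of $\mathcal M$. Each $e\in\mathcal M$ becomes a vertex of degree four, and we call the leaf
sets of the four subtrees around it the \emph{branches} of $e$. No set is a branch of two edges.
Let $\mathcal R$ be the set of trees obtained by resolving each of these vertices in one of the
three possible ways. For $T\in\mathcal R$, we have $\cut_e(T)=2$ if $e$ is wrongly resolved, and
$\cut_e(T)=1$ for all other edges of $T^*$.

Let $T\in\mathcal R$, let $e$ be wrongly resolved, and let $S$ be a subtree whose leaf set is not a
branch of $e$. Then the leaves of $S$ either form a proper subset of one branch or meet at least two
branches. So we can pick one leaf from each branch in such a way that the number of them in $S$ is
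not one. Regrafting $S$ does not change the topology on these four leaves. Hence $\cut_e\ge2$
throughout $\NN_S(T)$. If instead the leaf set of $S$ is a branch of $e$, then some regraft corrects
$e$ and changes no other split.

It follows that every tree in $\NN_S(T)\setminus\mathcal R$ exceeds the minimum of $A$ on $\NN_S(T)$
by at least $N_{\min}$, since it has $\cut_f\ge2$ for some $f\notin\mathcal M$. By \eqref{eq:pars},
the chain leaves $\mathcal R$ with probability at most $2n\eee^{-G}$ per step. While it stays in
$\mathcal R$, an edge $e$ can be corrected only when one of its four branches is picked.

Start the chain with all of $\mathcal M$ wrongly resolved, and run it for at most $\frac14n\ln n$
steps. Until it leaves $\mathcal R$, the picks form a coupon collector process in which each
$e\in\mathcal M$ has probability $4/(4n-6)$. In this process the expected number of missed coupons is
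at least $c\sqrt n$, and the events of being missed are pairwise negatively correlated. By
Chebyshev's inequality, some coupon is missed with probability at least $1-C/\sqrt n$. Since
$G\ge100\ln n$, the chain is at $T^*$ with probability at most $C/\sqrt n$. For large $n$ it has
therefore not mixed.
\end{proof}

\section{Bayesian Inference}
\label{sec:bayes}

We now integrate over the parameters instead of maximizing. Take the uniform prior on trees and any
prior $\Psi$ on $\Q$. Independently, let the branch lengths be i.i.d.\ with a density $\psi$ such
that, for some $\gamma>0$,
\[
\psi(t)\ge\gamma\,\eee^{-t/\gamma}\qquad\text{for all }t>0.
\]
This includes the usual exponential priors. The posterior probability of $T$ is proportional to
\[
w(T)=\iint\exp(\ell_T(Q,\vt))\prod_e\psi(t_e)\,d\vt\,\Psi(dQ).
\]
To sample from it, we run the chain of Section~\ref{sec:SPR} with $\ln w$ in place of $\LL$.

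\subsection{Extension of Theorem~\ref{thm:main} to the Posterior}

\begin{theorem}
\label{thm:bayes}
Theorem~\ref{thm:main} holds for this chain, with posterior probability in place of likelihood,
provided that $N\ge C_0\Delta\,\eps^{-1}\ln(n/\eps)$. The constants now also depend on $\gamma$.
\end{theorem}

Section~\ref{sec:proof} used only the stability of the parameters. So the main point is to show that
parameters drawn from the posterior are likely to be stable.

\begin{proof}
For large $C_0$, the bound on $N$ makes $\xi N$ larger than any prescribed constant multiple of
$\ln(nN)$.

Fix a tree $T$, a matrix $Q$, a set $F$ of $j$ edges, and the lengths outside $F$. We claim that
\begin{equation}
\label{eq:laplace}
\int\eee^{\ell_T}\prod_{e\in F}\psi(t_e)\,dt_e\ \ge\ N^{-Cj}\sup_{(t_e)_{e\in F}}\eee^{\ell_T}.
\end{equation}
By \eqref{eq:P1}, $P_t(i,i')=\pi(i')(1+O(1/N))$ for $t\ge C\ln N$. So truncating the lengths in $F$ at
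$C\ln N$ lowers $\ell_T$ by at most $Cj$. By \eqref{eq:P2}, increasing each of them by at most $1/N$
costs at most another $Cj$. The resulting box has prior mass at least $N^{-Cj}$, which proves
\eqref{eq:laplace}.

Draw $(Q,\vt)$ from the posterior given $T$. By \eqref{eq:laplace}, the probability that a change on $F$
can gain more than $j\xi N$ is at most $N^{Cj}\eee^{-j\xi N}$. There are at most $(2n)^j$ sets of size
$j$. Summing over $j\ge1$, we see that $(Q,\vt)$ is stable with probability at least $1/2$.

We also obtain a way to compare two trees. Let $T'$ arise from $T$ by replacing $j$ edges with $j$ new
edges. Suppose that, with posterior probability at least $p$ given $T$, some choice of the new lengths
achieves $\ell_{T'}\ge\ell_T+g$. Fix $Q$ and the shared lengths, apply \eqref{eq:laplace} to $T'$, and
then integrate. This gives
\begin{equation}
\label{eq:compare}
w(T')\ge p\,\eee^{g}N^{-Cj}\,w(T).
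\end{equation}

Now assume (D1)--(D3), and let $T\ne T^*$. By Lemma~\ref{lem:gain}, the expected fraction of cherries
that admit a gain of $2G$ is at least $1/4$. So at least $m/8$ cherries admit such a gain with
probability at least $1/8$. For each of them, one fixed joining move does so with probability at least
$1/16$. By \eqref{eq:compare} with $j=4$, this move increases $\ln w$ by at least $G$.

Next apply \eqref{eq:compare} from $T^*$ to $T$, with $j=2k-1$ and $p=1/2$. Part 1 of
Lemma~\ref{lem:coarse} gives $\ln w(T^*)-\ln w(T)\le Ck\Delta\eps\lambda N\le C\Delta^2mG$. We conclude
with Lemma~\ref{lem:mix}, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

{\bf Constant Branch Lengths:}
We have not tried to optimize the exponent $21$, and we have not proved rapid mixing for $\eps$
independent of $n$. Our proof compares all labels with the label of one leaf, which requires
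$\Delta\eps$ to be small. When $\Delta\eps$ is large, a wrong tree can join nearly independent parts of
$T^*$ by very long edges. It would then be necessary to analyze moves of those edges as well.

{\bf The Factor $\Delta^2$:}
One factor of $\Delta$ in the mixing time comes from \eqref{eq:km}, and the other comes from part 1 of
Lemma~\ref{lem:coarse}. Lemma~\ref{lem:drift} avoids both, because it uses every subtree and not only the
cherries. A likelihood version of that lemma might give $O(n\log n)$ throughout the range of
Theorem~\ref{thm:main}.

{\bf The Cost of a Transition:}
As in~\cite{SV}, we count transitions and do not bound the time needed to evaluate $\LL(T)$ or $w(T)$.
Chains used in practice avoid this evaluation by keeping the branch lengths in the state. It would be
interesting to know whether such chains reach stable parameters quickly, since Lemma~\ref{lem:gain} would
then supply improving moves for them too.

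\end{document}
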